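# The Number of Lagrange Multipliers in First-Order Conditions for $C^{0,1}$ Constrained Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the first-order sufficient condition of Ginchev, Guerraggio and Rocca for cone-constrained vector problems with locally Lipschitz data, the Lagrange multipliers vary with the direction. We determine how many are needed in the worst case, up to factors depending only on the dimensions. Let $n\ge2$ be the number of variables and $d\ge3$ the larger of the dimensions of the objective and constraint spaces. Let $\kappa$ be the ratio of the Lipschitz constant to the margin by which the condition holds. For data that are directionally differentiable at the point, the worst case over all closed convex cones has order $\kappa^\gamma$, where
$$\gamma=\sum_{i=1}^{d-2}2^{-\lceil i/(n-1)\rceil}.$$
This order is attained by piecewise linear data and, up to a power of $\ln\kappa$, with one fixed cone. Without directional differentiability the exponent is $(d-2)/2$. For the Lorentz cone, directionally differentiable data and $n\le d-2$, it is $(n-1)(d-2)/(n+d-3)$, which is less than $\gamma$.

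*Key words:* Vector optimization, $C^{0,1}$ functions, Dini derivatives, Isolated minimizers, Lagrange multipliers, Polyhedral approximation.

*Math. Subject Classification:* 90C29, 90C46, 49J52, 52A27.

## 1 Introduction

Our subject is the problem
$$f(x)\to\min\nolimits_C,\qquad g(x)\in-K, \tag{1}$$
with locally Lipschitz (that is, $C^{0,1}$) functions $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and closed convex cones $C$, $K$.

Ginchev, Guerraggio, Rocca [7, Theorem 1] prove that a feasible point is an isolated minimizer of first order if every value of the Dini derivative of $(f,g)$, in every nonzero direction, is made positive by some Lagrange multiplier. They prove the converse under a constraint qualification. They also ask whether one multiplier can serve all directions, and their Example 2 shows that in general it cannot. We study how far their condition can be improved in this respect, by estimating the least number $\nu$ of multipliers that together serve all directions.

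For differentiable data $\nu\le2n$. For nonsmooth data there is no bound in terms of the dimensions, even when $n=2$, $m=3$ and $f$ is piecewise linear. We therefore estimate $\nu$ through a condition number $\kappa$, defined in Section 2. Put
$$d=\max(m,p),\qquad a=n-1,\qquad b=d-2,\qquad \gamma(a,b)=\sum_{i=1}^b2^{-\lceil i/a\rceil}.$$
Section 3 prepares an approximation theorem for convex functions. Section 4 contains the main result: if $a,b\ge1$ and the data are directionally differentiable at the point, the worst case of $\nu$ over all cones has order $\kappa^{\gamma(a,b)}$. For two variables and $d=3,4,5,\dots$ the exponents are $1/2,\ 3/4,\ 7/8,\dots$. The same section treats data without directional derivatives. It also gives the sharp number of half-spaces needed to separate a convex set from a curve. Section 5 shows that the Lorentz cone is not the worst cone when $1\le a<b$.

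The condition of [7] is developed further in Ginchev, Guerraggio, Rocca [8, 9]. We know of no earlier estimate of $\nu$ for nonsmooth data, but known methods give two. Covering the sphere of directions gives $O(\kappa^a)$ in the directionally differentiable case. Balázs [3] uses partitions of this kind to adapt convex regression to the intrinsic dimension. The approximation theorem of Dudley [6] gives $O(\kappa^{b/2})$. It is refined in terms of surface area by Arya, da Fonseca, Mount [1] and in terms of volume by Arya, Mount [2]. These refinements depend on the convex body alone and agree with Dudley's bound for a ball. Our exponent is strictly below $\min(a,b/2)$ whenever $b>a$.

The proofs borrow three ideas. Pairing a local region of a convex body with a polar region is central in [1, 2]. Adding a multiple of the identity to a subdifferential goes back to Minty [12]. Lower bounds from points whose connecting segments meet a convex set are the hiding set method of Kaibel, Weltge [11]. What we add is a packing argument carried out at the scales $R,R^{1/2},R^{1/4},\dots$ simultaneously, together with examples that match it.

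## 2 Certificates of optimality and scalar characterizations

The norm $\|\cdot\|$ is Euclidean, $S$ is the unit sphere of $\mathbb R^n$, and $B$ is the open unit ball of the space at hand. We write $M'$ for the positive polar of a cone $M$. For a bounded set $Z$, let $\mathcal N(Z,\rho)$ be the least number of sets of diameter at most $\rho$ that cover $Z$. The letters $c,c'$ denote positive constants, which may change from line to line. Unless stated otherwise, they depend only on the dimensions.

Fix a feasible point $x^0$. As in [7], put $K'(x^0)=\{\eta\in K'\mid\langle\eta,g(x^0)\rangle=0\}$ and $K(x^0)=(K'(x^0))'$. Let
$$\Phi=(f,g),\qquad M=C\times K(x^0).$$
The elements of $M'=C'\times K'(x^0)$ are called multipliers. The Dini derivative $\Phi'_u(x^0)$ is the set of cluster points of $(\Phi(x^0+tu)-\Phi(x^0))/t$ as $t\to+0$. The data are *directionally differentiable at $x^0$* if this set is a singleton for every $u$. Put
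$$Y=\bigcup_{u\in S}\Phi'_u(x^0).$$

Let $L$ be a Lipschitz constant of $\Phi$ near $x^0$. Replacing $u$ by $v$ changes the difference quotient by at most $L\|u-v\|$. Hence $Y$ is the set of cluster points of $(\Phi(x)-\Phi(x^0))/\|x-x^0\|$ as $x\to x^0$, and it is a compact subset of $L\operatorname{cl}B$. For directionally differentiable data, $Y$ is moreover the image of $S$ under an $L$-Lipschitz map.

The sufficient condition of [7], taken over all $u\in S$, reads
$$\mathbb S'_{0,1}:\qquad \forall y\in Y\ \ \exists\zeta\in M':\ \langle\zeta,y\rangle>0 .$$
Recall that
$$\operatorname{dist}(y,-M)=\max\{\langle\zeta,y\rangle\mid\zeta\in M',\ \|\zeta\|\le1\}. \tag{2}$$
Thus $\mathbb S'_{0,1}$ holds if and only if the margin $A=\min_{y\in Y}\operatorname{dist}(y,-M)$ is positive. For a problem without constraints, $A$ is the supremum of the growth constants allowed in the definition of an isolated minimizer of first order.

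**Definition 1** *Let $\mathbb S'_{0,1}$ hold. A set $\Lambda\subset M'$ is a* certificate *if for every $y\in Y$ some $\zeta\in\Lambda$ satisfies $\langle\zeta,y\rangle>0$. The least cardinality of a certificate is denoted by $\nu$. The problem has* condition number at most $\kappa$ *if $\Phi$ is Lipschitz near $x^0$ with constant $\kappa A$.*

Necessarily $\kappa\ge1$, and $\nu$ is finite because $Y$ is compact. Neither notion changes when $\Phi$ is multiplied by a positive number.

**Proposition 1** *A non-empty finite set $\Lambda\subset M'$ is a certificate if and only if $x^0$ is an unconstrained isolated minimizer of first order of*
$$\varphi_\Lambda(x)=\max_{(\xi,\eta)\in\Lambda}\big(\langle\xi,f(x)-f(x^0)\rangle+\langle\eta,g(x)\rangle\big).$$

**Proof** We have $\varphi_\Lambda(x)=\max_{\zeta\in\Lambda}\langle\zeta,\Phi(x)-\Phi(x^0)\rangle$. So the lower limit of $\varphi_\Lambda(x)/\|x-x^0\|$ at $x^0$ equals $\min_{y\in Y}\max_{\zeta\in\Lambda}\langle\zeta,y\rangle$. □

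In particular, the $lp$-minimizers of [7, Definition 2] are the points with $\nu=1$. The differentiable case is classical.

**Proposition 2** *If $\mathbb S'_{0,1}$ holds and $\Phi$ is Fréchet differentiable at $x^0$, then $n+1\le\nu\le2n$.*

**Proof** A set $\Lambda$ is a certificate exactly when the vectors $\Phi'(x^0)^T\zeta$, $\zeta\in\Lambda$, positively span $\mathbb R^n$. A positively spanning set has at least $n+1$ elements and contains a positively spanning subset with at most $2n$ elements, see Davis [5]. □

Two further cases are trivial. If $d\le2$, then $C'$ and $K'(x^0)$ have at most three generators each, so $\nu\le6$. If $n=1$ and the data are directionally differentiable, then $\nu\le2$.

## 3 Affine minorants of convex functions

Throughout this section $b\ge1$, and $\phi:\mathbb R^b\to\mathbb R$ is convex and Lipschitz with constant 1. Its conjugate $\phi^*$ equals $+\infty$ outside $\operatorname{cl}B$. Put
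$$G(z,\zeta)=\phi(z)+\phi^*(\zeta)-\langle\zeta,z\rangle\ge0,\qquad \beta=\tfrac12b^{-5/2}.$$
If $\phi^*(\zeta)$ is finite, $G(\cdot,\zeta)$ is the difference between $\phi$ and one of its affine minorants.

**Lemma 1** *For every $z\in\mathbb R^b$ there are $\xi\in\operatorname{cl}B$, an orthonormal basis $e^1,\dots,e^b$ and numbers $\alpha_1,\dots,\alpha_b\in[0,1]$ such that the sets*
$$V=\{v\mid\alpha_i|\langle v,e^i\rangle|\le\beta\text{ for all }i\},\qquad W=\{w\mid|\langle w,e^i\rangle|\le\alpha_i\text{ for all }i\}$$
*satisfy*
$$G(z+v,\xi+w)\le3\quad\text{for all }v\in V,\ w\in W. \tag{3}$$

**Proof** The set $Q=\{\zeta\mid G(z,\zeta)\le1\}\subset\operatorname{cl}B$ is convex and compact. It contains a subgradient $\zeta^0$ of $\phi$ at $z$, for which $G(z,\zeta^0)=0$. Apply John's theorem [10] in the affine hull of $Q$. It gives a point $\xi$ and a possibly degenerate ellipsoid $E$ centred at $0$ with $\xi+E\subset Q\subset\xi+bE$. Let $e^i$ be the axes of $E$ and $\sqrt b\,\alpha_i$ its semi-axes. Then $W\subset E\subset\sqrt b\,W$.

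Fix $v\in V$. For $\zeta\in Q$ we have $|\langle\zeta-\zeta^0,e^i\rangle|\le2b^{3/2}\alpha_i$, and therefore
$$|\langle\zeta-\zeta^0,v\rangle|\le1. \tag{4}$$
If $1<t=G(z,\zeta)<\infty$, convexity gives $\zeta^0+(\zeta-\zeta^0)/t\in Q$, so $\langle\zeta-\zeta^0,v\rangle\le t$. Hence $\langle\zeta-\zeta^0,v\rangle-G(z,\zeta)\le1$ for all $\zeta$. Since $\phi=\phi^{**}$,
$$\phi(z+v)-\phi(z)=\sup_\zeta\big(\langle\zeta,v\rangle-G(z,\zeta)\big)\le\langle\zeta^0,v\rangle+1 .$$
For $\zeta\in\xi+W\subset Q$, this inequality and (4) give
$$G(z+v,\zeta)=G(z,\zeta)+\phi(z+v)-\phi(z)-\langle\zeta,v\rangle\le2+\langle\zeta^0-\zeta,v\rangle\le3 .\qquad\square$$

Fix one choice of these objects for every $z$. For $\rho>0$ let $V_\rho=\{v\in V\mid|\langle v,e^i\rangle|\le\rho\text{ for all }i\}$, and define the cell
$$\Pi_\rho(z)=\xi+\tfrac12W+\tfrac1\rho\big(z+\tfrac12V_\rho\big).$$
This is a box with centre $\xi+z/\rho$ and edge lengths $\alpha_i+\min(1,\beta/(\rho\alpha_i))\le2$, where $1/0=+\infty$. Consequently
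$$\Pi_\rho(z)\subset z/\rho+(1+\sqrt b)\operatorname{cl}B,\qquad \operatorname{vol}\Pi_\rho(z)\ge\beta^b\prod_{i=1}^b\omega(\rho,\alpha_i), \tag{5}$$
where $\omega(\rho,\alpha)=\max\{\alpha,\min(1,1/(\rho\alpha))\}$.

**Lemma 2** *If $\Pi_\rho(z)$ meets $\Pi_\rho(\bar z)$ for some $\rho>0$, then the vector $\xi$ chosen for $z$ satisfies $G(\bar z,\xi)\le42$.*

**Proof** Mark the objects belonging to $\bar z$ with a bar. There are $v\in V$, $w\in W$, $\bar v\in\bar V$, $\bar w\in\bar W$ such that the points
$$x=z+v/2,\qquad\zeta=\xi+w/2,\qquad\bar x=\bar z+\bar v/2,\qquad\bar\zeta=\bar\xi+\bar w/2$$
satisfy $\zeta+x/\rho=\bar\zeta+\bar x/\rho$. Then $\langle\zeta-\bar\zeta,x-\bar x\rangle\le0$, and (3) gives
$$G(\bar x,\zeta)+G(x,\bar\zeta)=G(x,\zeta)+G(\bar x,\bar\zeta)+\langle\zeta-\bar\zeta,x-\bar x\rangle\le6 .$$

The function $G(\cdot,\zeta)-G(\cdot,\bar\xi)$ is affine. It is at least $-3$ at $\bar z+\bar v$ and at most $6$ at the midpoint $\bar x$ of $[\bar z,\bar z+\bar v]$. So it is at most $15$ at $\bar z$, and $G(\bar z,\zeta)\le18$.

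Likewise, $G(\bar z,\cdot)-G(z,\cdot)$ is affine on $[\xi,\xi+w]$. It is at least $-3$ at $\xi+w$ and at most $18$ at the midpoint $\zeta$. So it is at most $39$ at $\xi$, and $G(\bar z,\xi)\le42$. □

A cell may be small at one scale $\rho$, but the next lemma prevents it from being too small at all of the following scales together. For $R>1$ and an integer $q\ge0$ put
$$\rho_k=R^{2^{-k}}\quad(0\le k\le q),\qquad\theta_0=2^{-q},\qquad\theta_k=2^{k-q-1}\quad(1\le k\le q).$$
The weights $\theta_k$ sum to 1, and $\theta_k=\theta_0+\dots+\theta_{k-1}$ for $k\ge1$.

**Lemma 3** *For every $\alpha\in[0,1]$,*
$$\prod_{k=0}^q\omega(\rho_k,\alpha)^{\theta_k}\ge R^{-2^{-q-1}}.$$

**Proof** For $\alpha=0$ the product is 1. For $\alpha=R^{-x}$, $x\ge0$, it equals $R^{-\Psi(x)}$, where
$$\Psi(x)=\sum_{k=0}^q\theta_k\min\big(x,\max(2^{-k}-x,0)\big).$$
On $[0,2^{-q-1}]$ we have $\Psi(x)=x$. On $(2^{-k-1},2^{-k})$ with $1\le k\le q$, the slope of $\Psi$ is $\theta_0+\dots+\theta_{k-1}-\theta_k=0$. For $x\ge1/2$ the function does not increase. Thus $\Psi\le2^{-q-1}$. □

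**Proposition 3** *Let $Z\subset\mathbb R^b$ be non-empty and bounded, let $R>1$, and let $q\ge0$ be an integer. There are affine functions $\ell_1,\dots,\ell_N\le\phi$ with $\max_j\ell_j\ge\phi-42$ on $Z$ and*
$$N\le c\,R^{\,b2^{-q-1}}\prod_{k=0}^q\mathcal N(Z,\rho_k)^{\theta_k}, \tag{6}$$
*where $c$ depends only on $b$.*

**Proof** Choose $z^1,z^2,\ldots\in Z$ successively, as long as possible, so that $G(z^j,\xi^i)>42$ for all $i<j$. Here $\xi^i$ is the vector chosen for $z^i$. Suppose that $N$ points have been chosen. By Lemma 2, for every $\rho$ the cells $\Pi_\rho(z^j)$ are pairwise disjoint. By (5), the cells of points lying in one set of diameter at most $\rho$ are contained in a ball of radius $2+\sqrt b$. Therefore
$$\sum_{j=1}^N\operatorname{vol}\Pi_\rho(z^j)\le c\,\mathcal N(Z,\rho).$$
Now (5), Lemma 3 and Hölder's inequality give
$$N\beta^bR^{-b2^{-q-1}}\le\sum_{j=1}^N\prod_{k=0}^q\big(\operatorname{vol}\Pi_{\rho_k}(z^j)\big)^{\theta_k}\le\prod_{k=0}^q\Big(\sum_{j=1}^N\operatorname{vol}\Pi_{\rho_k}(z^j)\Big)^{\theta_k}\le c\prod_{k=0}^q\mathcal N(Z,\rho_k)^{\theta_k}.$$
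So the process stops, with $N$ satisfying (6). The functions $\ell_j=\phi-G(\cdot,\xi^j)$ then have the required property. □

The case $q=0$ is Dudley's bound for convex functions.

## 4 The number of multipliers for $C^{0,1}$ problems

For integers $a,b\ge1$ write $b=qa+r$ with $q\ge0$ and $1\le r\le a$. Then
$$\gamma=\gamma(a,b)=a(1-2^{-q})+r2^{-q-1}. \tag{7}$$
The first lemma passes from functions on $\mathbb R^b$ to cones in $\mathbb R^{b+2}$.

**Lemma 4** *Let $M\subset\mathbb R^d$, $d=b+2$, be a closed convex cone, and let $\kappa\ge1$. Suppose that $Y\subset\kappa\operatorname{cl}B$ satisfies $\operatorname{dist}(y,-M)>42d$ for all $y\in Y$, and*
$$\mathcal N(Y,\rho)\le c_0(\kappa/\rho)^a\quad\text{for }0<\rho\le\kappa. \tag{8}$$
*Then there are at most $c\kappa^\gamma$ elements of $M'$ such that each $y\in Y$ has a positive scalar product with one of them. Here $c$ depends only on $a$, $b$, $c_0$.*

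**Proof** $1^0$. Let $h_P(y)=\max_{\zeta\in P}\langle\zeta,y\rangle$. Consider the non-empty ones among the $2d$ convex compact sets
$$\Xi=\{\zeta\in M'\mid\|\zeta\|_\infty\le1,\ \zeta_j=\sigma\},\qquad1\le j\le d,\quad\sigma=\pm1 .$$
By (2), each $y\in Y$ satisfies $h_\Xi(y)>42d$ for one of them. It suffices to find, for each $\Xi$, a subset $\Lambda$ of at most $c\kappa^\gamma$ elements with $h_\Xi-h_\Lambda\le42d$ on $Y$.

The $j$-th coordinate is constant on $\Xi$ and cancels in this difference, so we delete it. We are left with a convex compact set $P\subset[-1,1]^{b+1}$ and a set $\tilde Y\subset\mathbb R^{b+1}$, which still lies in $\kappa\operatorname{cl}B$ and satisfies (8). We need a small set $\Lambda\subset P$ with $h_P-h_\Lambda\le42d$ on $\tilde Y$.

$2^0$. Any single element of $P$ serves the points with $\|y\|_\infty\le1$, with error at most $2(b+1)$. Divide the other points into classes $R/2<\|y\|_\infty\le R$, where $R=2,4,8,\dots$ and $R<2\kappa$. Subdivide each class according to a coordinate at which $\|y\|_\infty$ is attained and the sign of that coordinate. After permuting coordinates and changing signs, we may consider the subclass with $y_1=\|y\|_\infty$.

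On this subclass the map $y\mapsto Ry/y_1=(R,z)$ is Lipschitz with constant $4\sqrt d$. The resulting points $z$ form a set $Z\subset[-R,R]^b$ with
$$\mathcal N(Z,R)\le c,\qquad\mathcal N(Z,\rho)\le c(\kappa/\rho)^a\quad\text{for }0<\rho\le R .$$
Apply Proposition 3 to the function $\phi(z)=h_P(R,z)/d$, which is Lipschitz with constant 1. Since $2^{-k}\theta_k=2^{-q-1}$ for $k\ge1$, the number of affine minorants obtained is at most
$$c\,R^{b2^{-q-1}}\prod_{k=1}^q\big(\kappa R^{-2^{-k}}\big)^{a\theta_k}=c\,\kappa^{a(1-2^{-q})}R^{\,r2^{-q-1}}. \tag{9}$$

$3^0$. Let $\ell\le\phi$ be affine. The minimax theorem for a bi-affine function, with one of the two convex sets compact [13, Corollary 37.3.2], gives
$$\max_{\zeta\in P}\inf_z\big(\langle\zeta,(R,z)\rangle/d-\ell(z)\big)=\inf_z\big(\phi(z)-\ell(z)\big)\ge0 .$$
So each minorant can be replaced by a function $\langle\zeta,(R,\cdot)\rangle/d$, $\zeta\in P$, that majorizes it. For the set $\Lambda$ of these $\zeta$ we get $h_P-h_\Lambda\le42d$ at $Ry/y_1$. The same holds at $y$, by homogeneity and $y_1\le R$.

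Finally, sum (9) over the classes. As $r\ge1$, this is an increasing geometric series in $R<2\kappa$. By (7) its sum is at most $c\kappa^\gamma$. □

The second lemma produces problems that need many multipliers. Let $\psi$ be convex and differentiable on an open convex set $\Omega\subset\mathbb R^b$, and let $s>0$. Define $M_\psi\subset\mathbb R^{b+2}$ by requiring $-M_\psi$ to be the closed convex cone generated by
$$\{(s,z,h)\mid z\in\Omega,\ h\ge\psi(z)\}.$$
The gradient inequality shows that
$$\zeta(z)=\Big(\frac{\psi(z)-\langle\nabla\psi(z),z\rangle}{s},\ \nabla\psi(z),\ -1\Big)\in M_\psi',\qquad\langle\zeta(z),(s,z,h)\rangle=\psi(z)-h .$$

**Lemma 5** *Let $n=a+1$, $0<\varepsilon\le1$ and $H,\mu\ge1$. Let $y(t)=(s,z(t),h(t))$, $t\in[-1,1]^a$, with $z(t)\in\Omega$, satisfy the following conditions.*

*(i) The map $y$ is bounded by $H$ and Lipschitz with constant $H$.*

*(ii) For all $t$ we have $\varepsilon/2\le\psi(z(t))-h(t)\le\varepsilon$ and $\|\zeta(z(t))\|\le\mu$.*

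*(iii) There are points $z^i=z(t^i)$, $1\le i\le N$, with*
$$\tfrac12\big(\psi(z^i)+\psi(z^j)\big)-\psi\big(\tfrac12(z^i+z^j)\big)\ge\varepsilon\quad\text{for }i\ne j .$$

*Put $F(x)=\|x\|_\infty\,y\big((x_1,\dots,x_a)/\|x\|_\infty\big)$, $F(0)=0$, and $e=(0,0,1)\in\mathbb R\times\mathbb R^b\times\mathbb R$. Then each of the problems*
$$F(x)\to\min\nolimits_{M_\psi}, \tag{10}$$
$$x_n\to\min,\qquad F(x)+2\varepsilon\max(x_n,0)\,e\in-M_\psi \tag{11}$$
*satisfies $\mathbb S'_{0,1}$ at $x^0=0$, with condition number at most $cH\mu/\varepsilon$ and with $\nu\ge N$. The data are positively homogeneous, and they are piecewise linear if $y$ is piecewise affine.*

**Proof** The last assertion is clear from the formulas. In both problems $\Phi$ is Lipschitz with constant $cH$, and $Y=\Phi(S)$. For $u\in S$, condition (ii) gives $\zeta\in M_\psi'$ with
$$\|\zeta\|\le\mu,\qquad\langle\zeta,e\rangle=-1,\qquad\langle\zeta,F(u)\rangle\ge\varepsilon\|u\|_\infty/2 .$$
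So $A\ge\varepsilon/(2\mu\sqrt n)$ in (10). In (11), either $u_n>\|u\|_\infty/8$, or the scalar product of $\zeta$ with the constraint function at $u$ is at least $\varepsilon\|u\|_\infty/4$. So $A\ge\varepsilon/(8\mu\sqrt n)$ there.

Put $x^i=(t^i,-1)$. By (ii) and (iii), $y(t^i)+y(t^j)\in-M_\psi$ for $i\ne j$. Hence $\Phi(x^i)+\Phi(x^j)\in-M$ in both problems. No multiplier is therefore positive on two of the points $\Phi(x^i)/\|x^i\|\in Y$, and $\nu\ge N$. □

Problem (11) has a linear scalar objective, and $(0,\dots,0,1)$ is a Slater point for it. The two problems cover any $m,p$ with $\max(m,p)=b+2$. If $m=b+2$, add to (10) the void constraint $g=0$, $K=\mathbb R^p$. If $p=b+2$, use (11) with $f(x)=(x_n,0,\dots,0)$ and $C=\mathbb R^m_+$. Neither change affects the proof.

We can now state the main result.

**Theorem 1 (Number of multipliers)** *Let $n\ge2$, $d=\max(m,p)\ge3$ and $\gamma=\gamma(n-1,d-2)$.*

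**(Upper Estimate)** *Let $C$, $K$ be arbitrary closed convex cones, and let $f$, $g$ be $C^{0,1}$ and directionally differentiable at the feasible point $x^0$. If $\mathbb S'_{0,1}$ holds with condition number at most $\kappa$, then $\nu\le c\,\kappa^\gamma$.*

**(Lower Estimate)** *For every sufficiently large $\kappa$ there is such a problem, with piecewise linear data and cones depending on $\kappa$, for which $\nu\ge c'\kappa^\gamma$. With cones independent of $\kappa$, there is one with piecewise linear data for which $\nu\ge c'(\kappa/\ln^2\kappa)^\gamma$.*

**Proof of the Upper Estimate** Scale $\Phi$ so that $A=60d$, and put $L=60d\kappa$. Since $Y$ is an $L$-Lipschitz image of $S$, we have $\mathcal N(Y,\rho)\le c(L/\rho)^{n-1}$ for $0<\rho\le L$. For $(y,z)\in Y$,
$$\operatorname{dist}(y,-C)^2+\operatorname{dist}(z,-K(x^0))^2\ge(60d)^2,$$
so one of the two distances exceeds $42d$.

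Apply Lemma 4, with $L$ in place of $\kappa$, to the set of components $y$ whose distance exceeds $42d$. If $m<d$, we append zeros to $y$ and use the cone $C\times\mathbb R^{d-m}$, whose polar is $C'\times\{0\}$. Do the same for the components $z$ and the cone $K(x^0)$. The multipliers $(\xi,0)$ and $(0,\eta)$ so obtained form a certificate with at most $c\kappa^\gamma$ elements. □

**Proof of the Lower Estimate** We verify the conditions of Lemma 5 with $a=n-1$, $b=d-2=qa+r$ and $\varepsilon=1/16$.

$1^0$. Take an even integer $T$ with $T^2\ge4b$. Put $R=T^{2^{q+1}}$ and $R_k=R^{2^{-k}}$ for $0\le k\le q+1$. These are even integers, and $R_{k-1}=R_k^2$. Label the $b$ coordinates by the pairs $(j,k)$ with $1\le j\le a$, $k\ge1$ and $(k-1)a+j\le b$. Let $s=R$, let $\Omega$ be the open positive orthant, and define
$$\psi(z)=\sum_{(j,k)}z_{jk}\ln\frac{z_{jk}}{w_kR},\qquad z_{jk}(t)=R_{k-1}+\operatorname{dist}(Rt_j,\,2R_{k-1}\mathbb Z).$$
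Thus $z_{jk}(t)\in[R_{k-1},2R_{k-1}]$. We use two choices of the weights $w_k$, each with an auxiliary number $\tau$:
$$\text{(I)}\quad w_k=R_{k-1}/R,\quad\tau=2;\qquad\qquad\text{(II)}\quad w_k=1,\quad\tau=2+\ln R .$$
In case (II), $-M_\psi$ is the closure of
$$\Big\{(\sigma,z,h)\ \Big|\ \sigma>0,\ z\in\Omega,\ h\ge\sum_i z_i\ln(z_i/\sigma)\Big\},$$
a relative entropy cone that does not depend on $R$.

$2^0$. Replace each summand of $\psi$ by its linear interpolant at the integers, and call the sum $\tilde\psi$. Put $h(t)=\tilde\psi(z(t))-1/16$. Then $y(t)=(R,z(t),h(t))$ is piecewise affine.

On $[R_{k-1},2R_{k-1}]$ the second derivative of the summand $(j,k)$ lies between $1/(2R_{k-1})$ and $1/R_{k-1}\le T^{-2}$. On the product of these intervals we therefore have
$$0\le\tilde\psi-\psi\le b/(8T^2)\le1/32 .$$
There also the logarithms and the partial derivatives of $\psi$ are bounded in modulus by $\tau$, and $\psi(z)-\langle\nabla\psi(z),z\rangle=-\sum z_{jk}\in[-2bR,0]$. So (i) and (ii) hold with $H=c\tau R$ and $\mu=c\tau$.

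$3^0$. For each choice of digits $l_{jk}\in\{0,1,\dots,R_k/2-1\}$, define $t$ by
$$Rt_j=\sum_k2R_kl_{jk}.$$
Since $2R_kl_{jk}\le R_{k-1}-2R_k$, downward induction gives $\sum_{i\ge k}2R_il_{ji}\le R_{k-1}$. In particular $t\in[0,1]^a$. The terms with $i<k$ are multiples of $2R_{k-1}$. Hence
$$z_{jk}(t)-R_{k-1}=\sum_{i\ge k}2R_il_{ji}\in[\,2R_kl_{jk},\ 2R_kl_{jk}+R_k\,].$$
If two choices differ in the digit $(j,k)$, their coordinates $z_{jk}$ differ by at least $R_k$. That summand of $\psi$ alone contributes at least
$$\frac18\cdot\frac{R_k^2}{2R_{k-1}}=\frac1{16}$$
to the left side of (iii), and the other summands contribute non-negative amounts. So (iii) holds with $N=\prod_{(j,k)}(R_k/2)=2^{-b}R^\gamma$.

$4^0$. Lemma 5 gives problems with condition number at most $c\tau^2R$ and $\nu\ge2^{-b}R^\gamma$. Consecutive admissible values of $R$ have bounded ratio. For large $\kappa$ we can therefore arrange $c\tau^2R\le\kappa$ with $R\ge c'\kappa$ in case (I), and with $R\ge c'\kappa/\ln^2\kappa$ in case (II). □

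The case $a=1$ has a purely geometric form.

**Corollary 1** *Let $D\ge2$, let $Q\subset\mathbb R^D$ be non-empty and convex, and let $\Gamma$ be a curve of length at most $\lambda$, $\lambda\ge1$, at distance at least 1 from $Q$. Then some intersection of at most $c\lambda^{1-2^{1-D}}$ closed half-spaces contains $Q$ and misses $\Gamma$. This order in $\lambda$ cannot be improved.*

**Proof** We may assume $0\in\Gamma$. Let $-M$ be the closed convex cone generated by $\{\lambda\}\times Q$. For $y\in\Gamma$ choose a unit vector $v$ with $\langle v,x\rangle\le\langle v,y\rangle-1$ for all $x\in Q$. Then $\zeta=((1-\langle v,y\rangle)/\lambda,\,v)$ belongs to $M'$, has norm less than 3, and satisfies $\langle\zeta,(\lambda,y)\rangle=1$.

So Lemma 4 applies, with $a=1$ and $b=D-1$, to the set $126(D+1)(\{\lambda\}\times\Gamma)$. Each of the resulting vectors $\zeta$ gives a half-space $\{x\mid\langle\zeta,(\lambda,x)\rangle\le0\}$, and their intersection is as required.

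For sharpness take case (I) above with $a=1$. The curve $(z(t),h(t))$ has length at most $cR$, and by (ii) it lies at distance at least $c'$ from the epigraph of $\psi$. It contains $2^{-b}R^{1-2^{-b}}$ points whose pairwise midpoints belong to the epigraph. A half-space containing the epigraph excludes at most one of them. A dilation by a constant factor completes the proof. □

The condition of [7] allows set-valued Dini derivatives. For that class, a small number of variables no longer lowers the exponent.

**Theorem 2** *Let $n\ge1$ and $d=\max(m,p)\ge3$. Every $C^{0,1}$ problem satisfying $\mathbb S'_{0,1}$ with condition number at most $\kappa$ has $\nu\le c\,\kappa^{(d-2)/2}$. For every sufficiently large $\kappa$, some such problem has $\nu\ge c'\kappa^{(d-2)/2}$.*

**Proof** Every subset of $L\operatorname{cl}B\subset\mathbb R^{m+p}$ satisfies (8), with $L$ in place of $\kappa$ and $a=m+p$. Since $\gamma(a,b)=b/2$ for $a\ge b$, the proof of the Upper Estimate gives the first assertion.

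For the second, take the data $\Phi$ of case (I) with $b+1$ variables and condition number at most $\kappa/2$. The exponent for these data is $\gamma(b,b)=b/2$. Let $\sigma$ be a periodic 1-Lipschitz curve on the unit sphere of $\mathbb R^{b+1}$ through all the points $x^i/\|x^i\|$ from the proof of Lemma 5. Keep the cones, and put
$$\tilde\Phi(x)=\Phi\big(\|x\|\,\sigma(\ln\|x\|)\big)\quad\text{for }x\in\mathbb R^n\setminus\{0\},\qquad\tilde\Phi(0)=0 .$$
The inner map is 2-Lipschitz. The Dini derivative of $\tilde\Phi$ at $0$ in every unit direction is $\Phi(\sigma(\mathbb R))$. This set lies in the original set $Y$, so the margin does not decrease. It contains all the points $\Phi(x^i)/\|x^i\|$, so the lower bound on $\nu$ persists. □

## 5 The Lorentz cone

Let $\mathbb L=\{(v,h)\in\mathbb R^{d-1}\times\mathbb R\mid\|v\|\le h\}$, so that $\mathbb L'=\mathbb L$. Euclidean balls are extremal in Dudley's theorem, and one might expect $\mathbb L$ to be extremal in Theorem 1. We show that it is not when $a<b$.

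We need the existence of badly approximable matrices, due to Perron, see Cassels [4, Chapter I]. For $1\le a<b$ there are a real $(b-a)\times a$ matrix $\Theta$ and $\delta\in(0,1]$ such that
$$\operatorname{dist}_\infty(\Theta l,\mathbb Z^{b-a})\ge\delta\,\|l\|_\infty^{-a/(b-a)}\quad\text{for all }l\in\mathbb Z^a\setminus\{0\}. \tag{12}$$
Here $\operatorname{dist}_\infty$ is the distance in the maximum norm. We fix one such pair for each $a,b$.

**Theorem 3** *Let $a=n-1$ and $b=d-2$ satisfy $1\le a<b$. Consider either the unconstrained problems with $C=\mathbb L$, or the problems with $m=1$, $C=\mathbb R_+$, $K=\mathbb L$ and $g(x^0)=0$. Suppose that the data are $C^{0,1}$ and directionally differentiable at $x^0$, and that $\mathbb S'_{0,1}$ holds with condition number at most $\kappa$.*

**(Upper Estimate)** *Every such problem has $\nu\le c\,\kappa^{ab/(a+b)}$.*

**(Lower Estimate)** *For every sufficiently large $\kappa$, each of the two classes contains a problem with $\nu\ge c'\kappa^{ab/(a+b)}$.*

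**Proof of the Upper Estimate** Scale so that $A=1$, and consider first the unconstrained problem. Each $(v,h)\in Y$ satisfies $\|v\|+h\ge1$. It is therefore served by the multiplier $(e,1)$, $\|e\|=1$, as soon as $\|v\|-\langle e,v\rangle\le1/2$. Put $R=\kappa^{2a/(a+b)}\in[1,\kappa]$.

$1^0$. Let $\|v\|\le R$. If $v\ne0$, then
$$\|v\|-\langle e,v\rangle=\tfrac12\|v\|\,\big\|e-v/\|v\|\big\|^2 .$$
So an $R^{-1/2}$-net of the unit sphere of $\mathbb R^{b+1}$ serves all these points, including those with $v=0$. It can be chosen with at most $cR^{b/2}$ elements.

$2^0$. Divide the points with $\|v\|>R$ into at most $c(\kappa/\sqrt R)^a$ sets of diameter at most $\sqrt R$. In each set choose a point $(\bar v,\bar h)$, and put $e=\bar v/\|\bar v\|$. For any point $(v,h)$ of that set,
$$2\|\bar v\|\big(\|v\|-\langle e,v\rangle\big)\le\|v-\bar v\|^2\le R,$$
so $\|v\|-\langle e,v\rangle\le1/2$.

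Both counts are at most $c\kappa^{ab/(a+b)}$. In the constrained problem, the multiplier $(1,0)$ serves the points of $Y$ with positive first component. For the other points the second component lies at distance at least 1 from $-\mathbb L$, and the same argument applies to it. □

**Proof of the Lower Estimate** Let $T\ge2$ be an integer, and put $\chi(k)=(k,\Theta k)\in\mathbb R^b$ for $k\in\mathbb R^a$. Distinct points $k,k'\in\{0,\dots,T^b-1\}^a$ satisfy
$$\operatorname{dist}_\infty\big(\chi(k)-\chi(k'),\,T^a\mathbb Z^b\big)\ge\delta. \tag{13}$$
This is clear if $k-k'\notin T^a\mathbb Z^a$. Otherwise $k-k'=T^al$ with $0<\|l\|_\infty<T^{b-a}$, and (13) follows from (12).

In Lemma 5 take $s=T^{2a}$, $\Omega=\mathbb R^b$, $\varepsilon=\delta^2/8$ and
$$\psi(z)=\frac{\|z\|^2}{2s},\qquad z_i(t)=T^a\operatorname{dist}\big(\chi_i(T^bt),\,T^a\mathbb Z\big),\qquad h(t)=\psi(z(t))-\varepsilon .$$
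Then $-M_\psi=\{(\sigma,z,h)\mid2\sigma h\ge\|z\|^2,\ \sigma,h\ge0\}$. Thus $M_\psi$ is an orthogonal image of $\mathbb L$, and an orthogonal change of coordinates affects neither $\nu$ nor the condition number. Since $0\le z_i(t)\le s/2$, conditions (i) and (ii) hold with $H=cT^{a+b}$ and $\mu=c$.

Modulo $T^a$, each $\chi_i(k)$ equals $\pm\operatorname{dist}(\chi_i(k),T^a\mathbb Z)$. At least $2^{-b}T^{ab}$ of the integer points $k$ above share the same $b$ signs. By (13), their images $z(k/T^b)$ are at mutual distance at least $\delta T^a$. The left side of (iii) is then at least $\delta^2T^{2a}/(8s)=\varepsilon$.

So problems (10) and (11) have condition number at most $cT^{a+b}$ and $\nu\ge2^{-b}T^{ab}$. It remains to take the largest $T$ with $cT^{a+b}\le\kappa$. □

If $a<b$, then $q\ge1$ in (7), and
$$(a-\gamma)(a+b)=2^{-q-1}(2a-r)\big((q+1)a+r\big)<2^{-q}(q+1)a^2\le a^2 .$$
Hence $\gamma>ab/(a+b)$. The smallest instance is $n=2$, $d=4$. There the worst-case number of multipliers has order $\kappa^{2/3}$ for directionally differentiable data and the Lorentz cone, $\kappa^{3/4}$ for such data and arbitrary cones, and $\kappa$ for arbitrary $C^{0,1}$ data.
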